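# Reweighted $\ell_1$ Methods for Constrained $\ell_p$ Optimization under Slater's Condition: A Sharp Smoothing Threshold and Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which smoothing schedules make the proximal iteratively reweighted $\ell_1$ method reliable for $\ell_p$-regularized problems ($0<p<1$) when only Slater's condition is assumed. We consider problems with bounded level sets, a loss with Lipschitz gradient, and convex constraints with locally Lipschitz gradients. A prescribed schedule $\epsilon_k\downarrow0$ guarantees a KKT cluster point on all such problems if and only if $p>1/2$ and $\sum_k\epsilon_k^{1-p}=\infty$. We also find the threshold for Hölder continuous constraint gradients. If the series converges, the method can converge to a non-KKT point from an open set of starting points, with a convex loss and convex quadratic constraints in a fixed dimension. No prescribed schedule guarantees that all cluster points are KKT points. For geometric schedules and a suitable admissible proximal parameter, we give an explicit counterexample with quadratic data in seven variables. For $p>1/2$, it also shows that the approximate KKT condition of Wang, Gao, Wang and Liu, together with the normal-cone form of their extended cone-continuity property, does not imply the KKT condition.

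## 1 Introduction

Reweighted $\ell_1$ methods are a standard way to compute sparse solutions with an $\ell_p$ penalty. They replace $|x_i|^p$ by $(|x_i|+\epsilon)^p$, minimize a convex model, and reduce $\epsilon$. Without constraints, $\epsilon$ may decrease geometrically, and every cluster point is stationary [2]. Wang, Gao, Wang and Liu [1] carried this method over to a closed convex set $\Gamma$. They obtain the Karush–Kuhn–Tucker (KKT) condition at a cluster point $\bar x$ when, for instance,

$$\text{no nonzero normal to }\Gamma\text{ at }\bar x\text{ vanishes on the support of }\bar x. \tag{1.1}$$

Unlike Slater's condition, (1.1) involves the unknown support of the limit. Two examples show how it can fail.

*Example 1.* The disc $(x_1-1)^2+(x_2-1)^2\le1$ violates (1.1) at $(0,1)$, where it touches an axis. For $p=1/2$, this point can be a minimizer without being a KKT point [1, Section 2.1].

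*Example 2.* Consider the convex quadratic constraints

$$v_i^2\le u_i,\qquad t+s_i^2\le v_i,\qquad v_i\ge0,\qquad s_i\ge0\qquad(i=1,2).$$

Here $t,v,s$ are displacements from a positive base value, so only $u_1,u_2$ meet the singularity of the penalty. When $p>1/2$, raising $t$ by a small amount $\sigma$ costs only $O(\sigma^{2p})=o(\sigma)$ in the penalty on $u$. However, an entry $u_i=0$ receives a very large weight, which holds $t$ down for one step. We shall show that the two blocks can take turns doing this forever.

The problem we study is

$$\min\ F(x):=f_0(x)+\lambda\|x\|_p^p\quad\text{s.t.}\quad x\in\Gamma:=\{x\in\mathbb R^n\mid f_j(x)\le0,\ j\in\mathcal I\}, \tag{$\mathscr P$}$$

where $0<p<1$, $\lambda>0$ and $\mathcal I$ is finite. A *schedule* is a positive nonincreasing sequence $\epsilon_k\to0$. We use the algorithm of [1] with the proximal model employed in its experiments and a smoothing parameter common to all coordinates.

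> **Algorithm 1.** Given $\beta>0$, a schedule, and $x^0\in\Gamma$, set $w_i^k=p(|x_i^k|+\epsilon_k)^{p-1}$ and
> $$x^{k+1}=\operatorname*{arg\,min}_{x\in\Gamma}\Big\{\langle\nabla f_0(x^k),x\rangle+\frac\beta2\|x-x^k\|^2+\lambda\sum_iw_i^k|x_i|\Big\},\qquad k=0,1,\dots$$

We ask how much of the convergence guarantee survives when (1.1) is replaced by Slater's condition.

### 1.1 Literature review

The closest work is [1]. It adapts the approximate KKT (AKKT) condition and the cone-continuity property of [3] to $\ell_p$ problems, and proves AKKT at cluster points when $\epsilon_k$ decreases at least geometrically. Reweighted methods over convex sets are also studied in [4]. Condition (1.1) is the basic qualification of non-Lipschitz programming. The qualification conditions of Guo and Ye imply it [5, Proposition 3].

Failures are known for reweighted least squares over affine sets [6, 7, 8]. In particular, Krämer [8] shows that reducing the smoothing parameter too quickly can spoil the limit in log-det rank minimization, and gives an adaptive rule for reducing it. These results concern other algorithms. We know of no earlier characterization of the schedules for which Algorithm 1 reaches KKT points under Slater's condition.

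Several ideas below are borrowed. Jamming through zigzagging goes back to Wolfe [9]. The exponent $1/2$ is familiar from lower-order exact penalties [10] and from Example 1. Prescribing iterates and then interpolating an objective is a standard lower-bound technique [11], and our use of a fractal curve is in the spirit of Whitney [12]. Section 2 combines Glaeser's inequality [13] with sign-conformal decomposition [14].

### 1.2 Contributions

For $\gamma\in(0,1]$ and $L>0$, let $\mathcal C_\gamma(L)$ be the class of problems $(\mathscr P)$, in any dimension, with these properties:

1. $\nabla f_0$ is $L$-Lipschitz on $\mathbb R^n$, and the sublevel sets of $F$ in $\Gamma$ are bounded.
2. Each $f_j$, $j\in\mathcal I$, is convex on $\mathbb R^n$ and has a locally $\gamma$-Hölder gradient.
3. Some feasible point satisfies all nonaffine constraints strictly (Slater's condition).

Affine equations are allowed as pairs of inequalities. Our main result is the following.

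**Theorem 1.1.** *Fix $p\in(0,1)$, $\gamma\in(0,1]$, $L>0$, $\beta>L/2$ and a schedule. The following are equivalent.*

*(a) On every problem in $\mathcal C_\gamma(L)$, every run of Algorithm 1 has a KKT cluster point.*

*(b) On every problem in $\mathcal C_\gamma(L)$, the limit of every convergent run is a KKT point.*

*(c) $p>\dfrac1{1+\gamma}$ and $\displaystyle\sum_k\epsilon_k^{(1-p)/\gamma}=\infty$.*

*Moreover, whether or not (c) holds, some problem in $\mathcal C_\gamma(L)$ has runs with a non-KKT cluster point.*

*This last assertion, and the failure of (b) when (c) fails, hold on a nonempty open set of starting points, with $f_0$ convex and $n$ bounded by an absolute constant. For $\gamma=1$ the constraints can be taken affine or convex quadratic.*

For instance, with $\gamma=1$ and $p=3/4$, the schedule $(k+1)^{-a}$ has property (a) exactly when $0<a\le4$. No schedule allowed in [1] has it.

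We prove three complementary results. A schedule satisfying (c) rules out linear convergence to nonzero interior points (Corollary 3.4). For $p>1/(1+\gamma)$, a simple adaptive rule also guarantees a KKT cluster point (Corollary 3.5). Finally, Section 5 gives the seven-variable example and its consequence for [1, Theorem 3.3].

The loss that establishes the exact threshold is $C^{1,1}$ and depends on the schedule. We do not claim that the same threshold is necessary for analytic losses.

### 1.3 Notation and preliminaries

The norm $\|\cdot\|$ is Euclidean, $\mathbf 1$ is the all-ones vector, and $\Pi_\Gamma$ is the projection onto $\Gamma$. The active set at $x$ is $\mathcal A(x)$. The indices of the nonzero and zero entries of $\bar x$ form $\bar{\mathcal N}$ and $\bar{\mathcal Z}$. Throughout,

$$\tau:=\gamma/(1+\gamma),$$

so that $p>1/(1+\gamma)$ means $p-1+\tau>0$. Positive constants $c,C$ may change from line to line.

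By Slater's condition, the normal cone $N_\Gamma(x)$ at $x\in\Gamma$ is generated by the gradients $\nabla f_j(x)$, $j\in\mathcal A(x)$ [15, Theorem 28.2]. It is empty for $x\notin\Gamma$. For $\phi=\|\cdot\|_p^p$, the subdifferential $\partial\phi(\bar x)$ consists of the vectors whose $i$th entry is $p\operatorname{sign}(\bar x_i)|\bar x_i|^{p-1}$ for all $i\in\bar{\mathcal N}$ [1, Theorem 2.1].

**Definition 1.2.** A point $\bar x\in\Gamma$ is a *KKT point* if some $\zeta\in N_\Gamma(\bar x)$ satisfies

$$\nabla_if_0(\bar x)+\lambda p\operatorname{sign}(\bar x_i)|\bar x_i|^{p-1}+\zeta_i=0,\qquad i\in\bar{\mathcal N}. \tag{1.2}$$

**Definition 1.3.** A family of pairs $(a_k,g_k)\in\mathbb R\times\mathbb R^m$ is an *$M$-jet* at the points $\xi^k\in\mathbb R^m$ if, for all indices $k,k'$,

$$\|g_k-g_{k'}\|\le M\|\xi^k-\xi^{k'}\|,\qquad|a_{k'}-a_k-\langle g_k,\xi^{k'}-\xi^k\rangle|\le M\|\xi^k-\xi^{k'}\|^2 .$$

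The index set is arbitrary. Adding jets at the same points adds their constants. We use two classical theorems.

**Whitney–Glaeser extension** (see [16]). *For every $M$-jet there is $\psi\in C^1(\mathbb R^m)$ with $\psi(\xi^k)=a_k$ and $\nabla\psi(\xi^k)=g_k$ whose gradient is $C_WM$-Lipschitz. The constant $C_W$ depends at most on $m$.*

**Assouad embedding** ([17], applied to the real line). *There are an integer $d_0$, a constant $C_A$ and a map $\Phi:\mathbb R\to\mathbb R^{d_0}$ with $\Phi(0)=0$ and*

$$|a-b|^{1/2}\le\|\Phi(a)-\Phi(b)\|\le C_A|a-b|^{1/2}\qquad(a,b\in\mathbb R).$$

## 2 Sequential conditions under Slater's condition

In Sections 2 and 3 the problem belongs to $\mathcal C_\gamma(L)$. When (1.1) fails, the normals produced by the algorithm may be unbounded. This section shows how much growth can be tolerated.

### 2.1 Basic properties

We begin with the Hölder form of Glaeser's inequality.

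**Lemma 2.1.** *Let $g\ge0$ on $\mathbb R^n$ have a locally $\gamma$-Hölder gradient, and let $g(\bar x)=0$. Then $\|\nabla g(x)\|\le Cg(x)^\tau$ for $\|x-\bar x\|\le1/2$.*

*Proof.* Let $H>0$ be a Hölder constant of $\nabla g$ on the unit ball about $\bar x$. Suppose $\nabla g(x)\ne0$, and put $\sigma=(\|\nabla g(x)\|/H)^{1/\gamma}$. Since $\nabla g(\bar x)=0$, we have $\sigma\le1/2$. A step of length $\sigma$ along $-\nabla g(x)$ gives

$$0\le g(x)-\sigma\|\nabla g(x)\|+\frac{H\sigma^{1+\gamma}}{1+\gamma}=g(x)-\tau H^{-1/\gamma}\|\nabla g(x)\|^{1/\tau}.\qquad\square$$

In the next estimate, each entry of the normal is multiplied only by the displacement of the same coordinate.

**Theorem 2.2.** *For every $\bar x\in\Gamma$ there is $C$ such that, for all $x\in\Gamma$ near $\bar x$ and all $\zeta\in N_\Gamma(x)$,*

$$\operatorname{dist}(\zeta,N_\Gamma(\bar x))\le C\sum_{i=1}^n|\zeta_i|\,|x_i-\bar x_i|^\tau .$$

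*Proof.* Let $J(x)$ have columns $\nabla f_j(x)$, $j\in\mathcal A(\bar x)$, and put $J=J(\bar x)$. For each $\varsigma\in\{\pm1\}^n$, fix finitely many generators of the polyhedral cone

$$K_\varsigma=\{\mu\ge0\mid\varsigma_i(J\mu)_i\ge0\text{ for all }i\}.$$

For a generator $r$, set $g_r(x)=\sum_jr_jf_j(x)-\langle Jr,x-\bar x\rangle$. By convexity $g_r\ge0=g_r(\bar x)$. On $\Gamma$ we have $g_r(x)\le\sum_i|(Jr)_i||x_i-\bar x_i|$.

The numbers $|(Jr)_i|$ form a finite set, so $|(Jr)_i|^\tau\le C|(Jr)_i|$. Lemma 2.1 and the subadditivity of $a\mapsto a^\tau$ therefore give

$$\|(J(x)-J)\mu\|\le C\sum_i|(J\mu)_i|\,|x_i-\bar x_i|^\tau \tag{2.1}$$

for every generator $\mu=r$ and every $x\in\Gamma$ near $\bar x$. On $K_\varsigma$, the right side is linear in $\mu$ and the left side is sublinear. These cones cover the orthant, so (2.1) holds for all $\mu\ge0$.

Near $\bar x$ we have $\mathcal A(x)\subset\mathcal A(\bar x)$, and hence $\zeta=J(x)\mu$ for some $\mu\ge0$. Put $\rho=\zeta-J\mu$. By (2.1),

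$$\|\rho\|\le C\sum_i|\zeta_i||x_i-\bar x_i|^\tau+C\|\rho\|\sum_i|x_i-\bar x_i|^\tau.$$

For $x$ close to $\bar x$ the last term is at most $\|\rho\|/2$. Since $J\mu\in N_\Gamma(\bar x)$, the claim follows. $\square$

### 2.2 Passing to the limit

**Corollary 2.3.** *Let $x^k\to\bar x$ in $\Gamma$ and $\zeta^k\in N_\Gamma(x^k)$. Suppose that $\zeta^k_{\bar{\mathcal N}}$ converges and that $|\zeta_i^k||x_i^k|^\tau\to0$ for $i\in\bar{\mathcal Z}$. Then $\lim\zeta^k_{\bar{\mathcal N}}=\zeta_{\bar{\mathcal N}}$ for some $\zeta\in N_\Gamma(\bar x)$.*

*Proof.* Theorem 2.2 gives $\operatorname{dist}(\zeta^k,N_\Gamma(\bar x))\to0$. The projection of $N_\Gamma(\bar x)$ onto the coordinates in $\bar{\mathcal N}$ is finitely generated and hence closed. $\square$

For convex $\Gamma$, [1, Definition 3.2(a)] allows the extended cone-continuity property (ECCP) to be stated as outer semicontinuity of $\lambda\partial\phi+N_\Gamma$. We call this its *normal-cone form*.

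**Proposition 2.4.** *If $p>1/(1+\gamma)$, the normal-cone form of ECCP holds at every $\bar x\in\Gamma$.*

*Proof.* Let $x^k\to\bar x$ and $g^k+\zeta^k\to a$, where $g^k\in\lambda\partial\phi(x^k)$ and $\zeta^k\in N_\Gamma(x^k)$. The subvectors $g^k_{\bar{\mathcal N}}$ converge to the value prescribed by $\lambda\partial\phi(\bar x)$, so $\zeta^k_{\bar{\mathcal N}}$ converges too.

For $i\in\bar{\mathcal Z}$, the product $|\zeta_i^k||x_i^k|^\tau$ is zero when $x_i^k=0$. Otherwise it is at most $C|x_i^k|^\tau+\lambda p|x_i^k|^{p-1+\tau}$. It therefore tends to zero, and Corollary 2.3 gives $a\in\lambda\partial\phi(\bar x)+N_\Gamma(\bar x)$. $\square$

## 3 Convergence analysis for slow schedules

Proposition 2.4 does not settle convergence, because the weights are evaluated at $x^k$ and the normals at $x^{k+1}$. We control this lag with the computable quantity

$$D_k=\sum_iD_{k,i},\qquad D_{k,i}=(|x_i^k|+\epsilon_k)^p+w_i^k(|x_i^{k+1}|-|x_i^k|)-(|x_i^{k+1}|+\epsilon_k)^p .$$

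Concavity gives $D_{k,i}\ge0$. Assume $\beta>L/2$ throughout this section. The first result is the descent argument of [1, 2] with $D_k$ retained.

**Proposition 3.1.** *If $\epsilon_k>0$ is nonincreasing, then $\{x^k\}$ is bounded, $x^{k+1}-x^k\to0$, and $\sum_kD_k<\infty$.*

*Proof.* Put $d^k=x^{k+1}-x^k$ and $F_k=f_0(x^k)+\lambda\sum_i(|x_i^k|+\epsilon_k)^p$. Strong convexity of the subproblem gives

$$\langle\nabla f_0(x^k),d^k\rangle+\beta\|d^k\|^2+\lambda\sum_iw_i^k(|x_i^{k+1}|-|x_i^k|)\le0.$$

Hence $F_{k+1}\le F_k-(\beta-L/2)\|d^k\|^2-\lambda D_k$. Since $F(x^k)\le F_k\le F_0$, the iterates lie in a compact set and $F_k$ is bounded below. Summing over $k$ finishes the proof. $\square$

**Lemma 3.2.** *Suppose that, along a subsequence, $x^k\to\bar x$ and $w_i^k|x_i^{k+1}|^\tau\to0$ for all $i\in\bar{\mathcal Z}$. Then $\bar x$ is a KKT point.*

*Proof.* Optimality in the subproblem provides $\eta^k\in\partial\|x^{k+1}\|_1$ such that

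$$\zeta^k:=-\nabla f_0(x^k)-\beta(x^{k+1}-x^k)-\lambda(w_i^k\eta_i^k)_{i}\in N_\Gamma(x^{k+1}). \tag{3.1}$$

Along the subsequence, $x^{k+1}\to\bar x$ and $\zeta^k_{\bar{\mathcal N}}$ tends to the value required in (1.2). Also $|\zeta_i^k|\le C+\lambda w_i^k$ for every $i$. Corollary 2.3 now applies. $\square$

**Theorem 3.3.** *Let $p>1/(1+\gamma)$. If $x^k\to\bar x$ and $D_k/\epsilon_k^{(1-p)/\gamma}\to0$ along a subsequence, then $\bar x$ is a KKT point. Such a subsequence exists whenever $\sum_k\epsilon_k^{(1-p)/\gamma}=\infty$.*

*Proof.* Fix $i\in\bar{\mathcal Z}$. Write $a=|x_i^k|+\epsilon_k$, $b=|x_i^{k+1}|+\epsilon_k$, $w=pa^{p-1}$ and $K=(2/p)^{1/(1-p)}$.

If $b\le Ka$, then $wb^\tau\le pK^\tau a^{p-1+\tau}$. If $b>Ka$, then $b^p\le wb/2$, so

$$D_{k,i}=(1-p)a^p+wb-b^p\ge wb/2.$$

In this second case, $(1-\tau)/\tau=1/\gamma$ and $w\le\epsilon_k^{p-1}$ give

$$wb^\tau=(w^{1/\gamma}\,wb)^\tau\le\big(2D_k/\epsilon_k^{(1-p)/\gamma}\big)^\tau.$$

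Both bounds tend to zero along the subsequence, so Lemma 3.2 applies.

If the series diverges, then $\sum D_k<\infty$ forces $\liminf D_k/\epsilon_k^{(1-p)/\gamma}=0$. Boundedness of the iterates then supplies the subsequence. $\square$

Such schedules slow the method down even when the constraints are inactive.

**Corollary 3.4.** *If $\sum_k\epsilon_k^{(1-p)/\gamma}=\infty$ and $x^k\to\bar x\in\operatorname{int}\Gamma$ with $\bar x\ne0$, then $\sum_k\|x^k-\bar x\|^{(1-p)/\gamma}=\infty$.*

*Proof.* For large $k$ we have $\zeta^k=0$ in (3.1). Take $i\in\bar{\mathcal N}$ and subtract from the $i$th equation its limit. The derivative of $a^{p-1}$ at $|\bar x_i|$ is nonzero, so $\epsilon_k\le C(\|x^k-\bar x\|+\|x^{k+1}-\bar x\|)$ for large $k$. The claim follows by comparing series. $\square$

Theorem 3.3 also tells us which progress test to use if $\epsilon_k$ is chosen adaptively.

**Corollary 3.5.** *Let $p>1/(1+\gamma)$ and $\alpha\in(0,1)$. Set $\epsilon_{k+1}=\alpha\epsilon_k$ if $D_k\le\epsilon_k$, and $\epsilon_{k+1}=\epsilon_k$ otherwise. Then infinitely many reductions occur, and every cluster point of the iterates at which they occur is a KKT point.*

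*Proof.* Since $D_k\to0$, the sequence $\epsilon_k$ cannot be eventually constant. At the reductions, $D_k/\epsilon_k^{(1-p)/\gamma}\le\epsilon_k^{1-(1-p)/\gamma}\to0$, because $1-p<\tau<\gamma$. $\square$

## 4 Lower bounds

### 4.1 Small exponents

A variant of Example 1 handles the first requirement in Theorem 1.1(c).

**Proposition 4.1.** *Let $p\le1/(1+\gamma)$, $\lambda=1$, $f_0(x)=-p(1+\gamma)x_2$, and*

$$\Gamma=\{x\in\mathbb R^2\mid|x_2-1|^{1+\gamma}\le x_1,\ 1\le x_2\le2\}.$$

*This problem has no KKT point, and every run converges to $(0,1)$.*

*Proof.* At a KKT point with $x_1>0$, the first constraint has multiplier $px_1^{p-1}>0$. Thus $x_1=v^{1+\gamma}$ with $v=x_2-1\in(0,1]$. The second KKT equation then requires

$$px_2^{p-1}+p(1+\gamma)\big(v^{p(1+\gamma)-1}-1\big)\le0,$$

which is false. At $(0,1)$ it requires $-p\gamma\ge0$, which is also false.

By Lemma 3.2, a cluster point without zero entries would be a KKT point. Hence $(0,1)$ is the only cluster point of the bounded sequence $\{x^k\}$. $\square$

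### 4.2 The feasible set

Dividing $f_0$, $\lambda$ and $L$ by $\beta$, we may assume $\beta=1$. We call $x^k-\nabla f_0(x^k)-\lambda w^k$ the *forward point* of $x^k$. If its projection onto $\Gamma$ is nonnegative, then that projection is $x^{k+1}$. Indeed, $\sum w_i^k|x_i|\ge\sum w_i^kx_i$, with equality for $x\ge0$.

For a large number $R$, write

$$x=(u,R\mathbf 1+\xi),\qquad u\in\mathbb R^2,\qquad\xi=(t,v_1,v_2,s_1,s_2,\xi'),$$

and describe all points by their coordinates $(u,\xi)$. The block $\xi'$ is unconstrained and may be absent. Let $\Gamma$ be given by

$$|v_i|^{1+\gamma}\le u_i,\qquad t+s_i^2\le v_i,\qquad v_i\ge0,\qquad s_i\ge0\qquad(i=1,2). \tag{4.1}$$

These constraints are convex, have locally $\gamma$-Hölder gradients, and admit a strictly feasible point.

**Lemma 4.2.** *Let $\bar x$ have $u=v=s=0$, $t=0$ and $R\mathbf 1+\xi>0$. Suppose the $\xi$-gradient of $F-\lambda\|u\|_p^p$ at $\bar x$ is $\theta(-3,1,1,0,\dots,0)$ with $\theta>0$. Then $\bar x$ is not a KKT point. If $p>1/(1+\gamma)$, then $F$ has a negative one-sided derivative along a feasible arc from $\bar x$.*

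*Proof.* The arc $t=v_1=v_2=\sigma$, $u_1=u_2=\sigma^{1+\gamma}$, $\sigma\ge0$, is feasible. Its tangent $d$ is supported on $\bar{\mathcal N}$ and satisfies $\langle\zeta,d\rangle\le0$ for all $\zeta\in N_\Gamma(\bar x)$. But (1.2) would give $\langle\zeta,d\rangle=\theta>0$.

Along the arc, $F$ changes by $-\theta\sigma+2\lambda\sigma^{p(1+\gamma)}+o(\sigma)$, which proves the second claim. $\square$

### 4.3 An auxiliary gradient trajectory

To make the two blocks alternate, the loss must be able to recognize the iteration number. We encode that number in extra variables, which follow a convergent gradient trajectory with well-separated points.

**Lemma 4.3.** *Let $d=d_0+2$. For every $M>0$ and every positive summable sequence $(b_k)$, there are $y^k\to0$ in $\mathbb R^d$ and numbers $a_k$ such that*

*(i) $\|y^k-y^{k'}\|^2\ge b_k+b_{k+1}+\dots+b_{k'}$ whenever $k<k'$;*

*(ii) $(a_k,\,y^k-y^{k+1})$ is an $M$-jet at the points $y^k$.*

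*Proof.* For an integer $K\ge1$ and $\eta\in(0,1]$, define $H>0$ on $[0,\infty)$ by

$$H(\sigma)^2=\sum_kb_k\operatorname{sech}\big(\eta(\sigma-k/K)\big).$$

Then $H^2$ is integrable, $H(\sigma)\to0$ as $\sigma\to\infty$, and $H(k/K)^2\ge b_k$. The first two derivatives of $\operatorname{sech}$ are bounded in absolute value by $\operatorname{sech}$. Hence $|H'|,|H''|\le H$, and $H^2$ varies by a factor of at most $3$ on any interval of length $1/\eta$.

Fix a smooth probability density $\varphi$ supported in $(0,1)$, and set

$$Z(\sigma)=\Phi\Big(\int_\sigma^\infty H^2\Big),\qquad Y_1(\sigma)=\int\varphi(r)Z(\sigma+r)\,dr,\qquad Y_2(\sigma)=H(\sigma)(\cos\eta\sigma,\sin\eta\sigma).$$

For $r\in[0,1]$ we have $\|Z(\sigma+r)-Z(\sigma)\|\le\sqrt3\,C_AH(\sigma)$. Moving derivatives onto $\varphi$ and using $\int\varphi'=\int\varphi''=0$ gives

$$\|Y_1-Z\|,\ \|Y_1'\|,\ \|Y_1''\|\le C_0H$$

with an absolute constant $C_0\ge1$. Fix $\eta=1/(48C_0^2)$ and put $Y=(Y_1,Y_2)$. Then $Y(\sigma)\to0$ and $\|Y'\|,\|Y''\|\le CH$. Here and in the rest of this proof, $c$ and $C$ are absolute.

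*Separation.* For $\sigma<\sigma'$, put $I=\int_\sigma^{\sigma'}H^2$ and $\Delta=\|Y(\sigma)-Y(\sigma')\|$. If $\sigma'-\sigma\ge1/\eta$, then $H(\sigma)^2$ and $H(\sigma')^2$ are at most $3\eta I$. The component $Y_1$ then gives

$$\Delta\ge\sqrt I-2C_0\sqrt{3\eta I}=\sqrt I/2.$$

If $\sigma'-\sigma<1/\eta$, the component $Y_2$ gives

$$\Delta\ge H(\sigma)\sin\big(\eta(\sigma'-\sigma)\big)\ge\tfrac12\eta H(\sigma)(\sigma'-\sigma),$$

while $I\le3H(\sigma)^2(\sigma'-\sigma)$. In both cases,

$$\Delta^2\ge c\min\{1,\sigma'-\sigma\}\,I,\qquad\Delta\ge c\min\{1,\sigma'-\sigma\}\max\{H(\sigma),H(\sigma')\}. \tag{4.2}$$

The second inequality follows from the first and the slow variation of $H$.

*A jet on the curve.* We claim that $\big(\int_\sigma^\infty\|Y'\|^2,\,-Y'(\sigma)\big)$ is a $C$-jet at the points $Y(\sigma)$. For $\sigma,\sigma'$ in either order, the remainder in Definition 1.3 is

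$$-\int_\sigma^{\sigma'}\|Y'\|^2+\langle Y'(\sigma),Y(\sigma')-Y(\sigma)\rangle=\int_\sigma^{\sigma'}\langle Y'(\sigma)-Y'(r),Y'(r)\rangle\,dr.$$

If $|\sigma-\sigma'|\le1$, the right side has absolute value at most $CH(\sigma)^2|\sigma-\sigma'|^2$. The gradients differ by at most $CH(\sigma)|\sigma-\sigma'|$. By (4.2), these bounds are at most $C\Delta^2$ and $C\Delta$.

If $|\sigma-\sigma'|>1$, then (4.2) bounds both gradients by $C\Delta$ and both terms on the left side by $C\Delta^2$. This proves the claim.

*Sampling.* Put $y^k=Y(k/K)$ and $a_k=K^{-1}\int_{k/K}^\infty\|Y'\|^2$. Then $y^k-y^{k+1}=-K^{-1}Y'(k/K)+\rho_k$. Taylor's theorem and (4.2) give

$$\|\rho_k\|\le CK^{-2}H(k/K)\le CK^{-1}\|y^k-y^{k'}\|\qquad(k'\ne k).$$

Thus $(0,\rho_k)$ is a $C/K$-jet, and so is $(a_k,y^k-y^{k+1})$. Choosing $K$ large proves (ii).

By (4.2) and $H(k/K)^2\ge b_k$, we also have $\|y^k-y^{k'}\|^2\ge cK^{-2}(b_k+\dots+b_{k'})$. Multiply all $y^k$ by a large constant and all $a_k$ by its square. This preserves (ii) and gives (i). $\square$

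### 4.4 Construction of the loss

Take $\xi'=(h,y)\in\mathbb R\times\mathbb R^d$, so that $n=d+8$, and write $z=(t,v_1,v_2,s_1,s_2,h)$. Let $\bar x(h)$ be the point whose coordinates $(u,\xi)$ vanish except for the entry $h$. At iteration $k$, let $i\in\{1,2\}$ satisfy $i\equiv k\pmod2$, and put $j=3-i$.

**Theorem 4.4.** *Fix $p\in(0,1)$, $\gamma\in(0,1]$, $L>0$, $\beta>L/2$ and a schedule. Let $h_k\in[1,3]$ satisfy*

$$\sum_k(h_{k+1}-h_k)^2<\infty,\qquad\sum_{k:\,h_k>1}\epsilon_k^{(1-p)/\gamma}<\infty. \tag{4.3}$$

*There are a problem in $\mathcal C_\gamma(L)$, with convex $f_0$ and constraints (4.1), and a nonempty open set of feasible starting points from which $\|x^k-\bar x(h_k)\|\to0$. If $3$ is a cluster point of $(h_k)$, then Lemma 4.2 applies to $\bar x(3)$.*

*Proof.* We may assume $\beta=1$ and $L\le1$.

**Step 1: the form of the loss.** Choose $\chi\in C^2(\mathbb R)$ with $\chi(r)=-(1+r)^p$ for $|r|\le1/2$ and $0<c_1\le\chi''\le C_1$ everywhere. Choose a smooth function $\omega$ on $\mathbb R^{d+6}$ that equals $\frac12\|\cdot\|^2$ on the unit ball and is supported in the open ball of radius $2$. Let $C_\omega$ bound the norm of its Hessian.

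Put $\kappa=L/(2C_1)$. Fix $\theta>0$ so small that $\theta':=(3C_W+3)\theta$ satisfies $(1+C_\omega)\theta'\le\kappa c_1/2$. In particular $\theta<\theta'<1$. The number $R$ will be chosen last. Define

$$\lambda=\kappa R^{2-p},\qquad q(\xi)=\theta(v_1+v_2-ht),$$

$$f_0(x)=\kappa R^2\sum_\iota\chi(\xi_\iota/R)+q(\xi)+\psi(\xi)+G(\xi).$$

We shall construct $\psi$ and $G$ so that their gradients have Lipschitz constants $3C_W\theta$ and $C_\omega\theta'$.

The Hessian of the first term of $f_0$ has eigenvalues in $[\kappa c_1,L/2]$, and $\nabla(q+\psi+G)$ is $\kappa c_1/2$-Lipschitz. So $f_0$ is strongly convex in $\xi$, does not depend on $u$, and has an $L$-Lipschitz gradient. Hence $F$ is coercive, and the problem belongs to $\mathcal C_\gamma(L)$.

On the region $\|\xi\|\le R/2$ we have $F=\lambda\|u\|_p^p+q+\psi+G$. The forward point of $(u,\xi)$ at iteration $k$ is $(U,\Xi_k(\xi))$, where

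$$U_\iota=u_\iota-\lambda p(|u_\iota|+\epsilon_k)^{p-1},\qquad\Xi_k(\xi)=\xi-\nabla(q+\psi+G)(\xi)-\nabla_\xi P(\xi,\epsilon_k), \tag{4.4}$$

$$P(\xi,\epsilon)=\lambda\sum_\iota\big[(R+\xi_\iota+\epsilon)^p-(R+\xi_\iota)^p-(R+\epsilon)^p\big].$$

For $\|\xi\|\le R/2$ and $0\le\epsilon\le\epsilon_0$, differentiation gives

$$\|\nabla_\xi^2P\|\le C/R,\qquad\|\partial_\epsilon\nabla_\xi P\|\le C,\qquad|\partial_\epsilon P|\le C\|\xi\|,\qquad\nabla_\xi P(\xi,0)=0. \tag{4.5}$$

In this proof, constants $C$ are independent of $R$ and of the scale factor $\Omega$ introduced in Step 3.

**Step 2: a reference trajectory.** Put $m_k=(k+1)^{-2}$. Let $\delta_k=\epsilon_k^{(1-p)/\gamma}$ if $h_k>1$, let $\delta_k=0$ otherwise, and set $\delta_{-1}=0$. Take $R$ so large that $\lambda p\ge2$ and

$$a-\lambda p(a+\epsilon_0)^{p-1}<0\quad\text{for }0\le a\le1+\sup_k\delta_k^{1+\gamma}. \tag{4.6}$$

Let $\nu_k\ge0$ be the unique solution of

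$$(1+\gamma)\nu_k^\gamma\big(\nu_k^{1+\gamma}+\lambda p\epsilon_k^{p-1}\big)=\theta(h_k-1). \tag{4.7}$$

Then $\nu_k\le\delta_k$. Set $\tilde u^0=0$ and $\tilde z^0=(0,0,0,0,0,h_0)$. For $k\ge0$, define $(\tilde u^{k+1},\tilde z^{k+1})$ by

$$u_i=\nu_k^{1+\gamma},\quad v_i=\nu_k,\quad s_i=\sqrt{\nu_k+m_k},\quad u_j=v_j=s_j=0,\quad t=-m_k,\quad h=h_{k+1}.$$

These points are feasible and bounded independently of $R$. Since the blocks alternate, $\tilde u_i^k=0$.

Let $\tilde U$ be obtained from $\tilde u^k$ by (4.4). It is negative by (4.6). At the point with index $k+1$, combine the gradients of active constraints with the following nonnegative coefficients:

- $\tilde u_\iota^{k+1}-\tilde U_\iota$ for $|v_\iota|^{1+\gamma}\le u_\iota$, where $\iota=1,2$;
- $\theta h_k$ for $t+s_i^2\le v_i$;
- $\theta$ for $-v_j\le0$.

The resulting normal $\zeta^k$ has $u$-part $\tilde U-\tilde u^{k+1}$ and zero $y$-part. By (4.7), its $z$-part is

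$$\zeta_z^k=\theta\big(h_k,-1,-1,2h_k\tilde s_1^{k+1},2h_k\tilde s_2^{k+1},0\big).$$

The additional gradient needed to produce this step is

$$e^k:=\tilde z^k-\tilde z^{k+1}-\nabla_zq(\tilde z^k)-\zeta_z^k=\tilde z^k-\tilde z^{k+1}-\theta\big(0,0,0,2h_k\tilde s_1^{k+1},2h_k\tilde s_2^{k+1},-\tilde t^k\big).$$

It satisfies

$$\|e^k\|^2\le C\big(\delta_{k-1}+\delta_k+m_k+(h_{k+1}-h_k)^2\big).$$

By (4.3), there is a summable sequence $(b_k)$, independent of $R$, with

$$b_k\ge\|e^k\|^2+m_k+\epsilon_k-\epsilon_{k+1}.$$

**Step 3: interpolation.** Apply Lemma 4.3 to $(b_k)$ with $M=\theta$. For $\Omega\ge1$, set $\tilde\xi^k=(\tilde z^k,\Omega y^k)$, and let $\tilde x^k$ have coordinates $(\tilde u^k,\tilde\xi^k)$. We have $\|\tilde\xi^k\|\le C\Omega$, and we require $R/2\ge C\Omega+1$.

For $k\ne k'$ and $\Delta=\|\tilde\xi^k-\tilde\xi^{k'}\|$, Lemma 4.3(i) gives

$$\|e^k\|\le\Delta/\Omega,\qquad\sqrt{m_k}\le\Delta,\qquad|\epsilon_k-\epsilon_{k'}|\le\min\{\Delta^2/\Omega^2,\ \sqrt{\epsilon_0}\,\Delta/\Omega\}. \tag{4.8}$$

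Consider three families at the points $\tilde\xi^k$:

$$\big(\Omega^2a_k,\,(0,\Omega(y^k-y^{k+1}))\big),\qquad\big(0,\,(e^k,0)\big),\qquad-\big(P(\tilde\xi^k,\epsilon_k),\,\nabla_\xi P(\tilde\xi^k,\epsilon_k)\big).$$

The first is a $\theta$-jet by Lemma 4.3(ii). The second is a $2/\Omega$-jet by (4.8).

For the third, change $\epsilon_{k'}$ to $\epsilon_k$ and then apply Taylor's theorem in $\xi$. By (4.5) and (4.8), its gradients differ by at most $C\Delta/\Omega+C\Delta/R$. Its remainder is at most $C\Omega\cdot\Delta^2/\Omega^2+C\Delta^2/R$. It is therefore a $C(1/\Omega+1/R)$-jet.

Now fix $\Omega$, and then $R$, so large that all earlier requirements hold, all three families are $\theta$-jets, and $\|\nabla_\xi^2P\|\le\theta$ in (4.5). Extending the sum of the jets gives a function $\psi$ with $3C_W\theta$-Lipschitz gradient and

$$\nabla\psi(\tilde\xi^k)=\big(e^k,\Omega(y^k-y^{k+1})\big)-\nabla_\xi P(\tilde\xi^k,\epsilon_k). \tag{4.9}$$

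Let $r_k=r_0(1-\theta)^k$, where $r_0\in(0,\theta)$ is so small that $r_k\le m_k/8$ for all $k$. By (4.8), the balls of radius $2r_k$ about $\tilde\xi^k$ are disjoint. Define

$$G(\xi)=\theta'\sum_kr_k^2\,\omega\big((\xi-\tilde\xi^k)/r_k\big).$$

The partial sums and their gradients converge uniformly, and their Hessians are bounded by $C_\omega\theta'$. So $G$ has the required regularity, and $\nabla G(\tilde\xi^k)=0$.

By (4.4) and (4.9), the forward point of $\tilde x^k$ is $\tilde x^{k+1}+\zeta^k$, whose projection is $\tilde x^{k+1}$. On the ball of radius $r_k$ about $\tilde\xi^k$ we have $\nabla G(\xi)=\theta'(\xi-\tilde\xi^k)$. On that ball $\Xi_k$ therefore has Lipschitz constant at most

$$1-\theta'+(3C_W+2)\theta=1-\theta. \tag{4.10}$$

**Step 4: an open set of starting points.** Let $\hat x$ be within $r_{k+1}$ of $\tilde x^{k+1}+\zeta^k$ and have a nonpositive $u_j$-entry. We claim that $x^+=\Pi_\Gamma(\hat x)$ has three properties:

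1. $\|x^+-\tilde x^{k+1}\|\le r_{k+1}$.
2. Its entries $u_j$ and $v_j$ are zero.
3. It does not change if the $u_j$-entry of $\hat x$ is replaced by any other nonpositive number.

The first holds because projections are nonexpansive. It implies that, at $x^+$,

$$t+s_j^2\le-m_k+r_{k+1}+r_{k+1}^2<0.$$

So replacing $(u_j,v_j)$ by $(0,0)$ keeps $x^+$ feasible. The $v_j$-entry of $\hat x$ is at most $-\theta+r_{k+1}<0$, so this replacement does not increase the distance to $\hat x$. Uniqueness of the projection gives the second property.

The only constraint involving $u_j$ is then active at $x^+$, and its gradient is minus the $u_j$ coordinate vector. Changing its multiplier proves the third property.

By continuity of (4.4), the claim applies to the forward point of every $x^0$ near $\tilde x^0$. Such a neighborhood meets the interior of $\Gamma$, because $\Gamma$ is convex with nonempty interior. For these starting points we show by induction that, for $k\ge1$,

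$$u_i^k=0\qquad\text{and}\qquad\|x^k-\tilde x^k\|\le r_k .$$

All projections involved are nonnegative in the original variables, so they are the iterates of Algorithm 1. The case $k=1$ follows from the claim.

Suppose the assertion holds for $k$. The forward point of $x^k$ has $U_i=\tilde U_i$, and it has $U_j<0$ by (4.6). By (4.10), its $\xi$-part is within $r_{k+1}$ of that of $\tilde x^{k+1}+\zeta^k$. Apply the claim with $U_j$ replaced by $\tilde U_j$, and then use the third property. Since the blocks exchange roles, this gives the assertion for $k+1$.

**Step 5: the limit.** The sequences $r_k$, $\nu_k$, $m_k$ and $y^k$ tend to zero, so $\|x^k-\bar x(h_k)\|\to0$. By (4.5) and (4.9), $\nabla(\psi+G)(\tilde\xi^k)\to0$. If $h_k\to3$ along a subsequence, continuity shows that $\nabla(\psi+G)$ vanishes at $\bar x(3)$. The gradient in Lemma 4.2 is then $\nabla q=\theta(-3,1,1,0,\dots,0)$. $\square$

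*Proof of Theorem 1.1.* Theorem 3.3 shows that (c) implies (a), and (a) clearly implies (b).

If $p\le1/(1+\gamma)$, Proposition 4.1 refutes (b). If the series in (c) converges, Theorem 4.4 with $h_k\equiv3$ refutes (b).

Finally, take any schedule. For $l\ge1$, choose integers $k_l$ with $k_{l+1}>k_l+2l^2$ and $\epsilon_{k_l}^{(1-p)/\gamma}\le l^{-4}$. Starting at iteration $k_l$, let $h_k$ rise from $1$ to $3$ in $l^2$ equal steps and return to $1$ in $l^2$ equal steps. Put $h_k=1$ elsewhere. The $l$th excursion contributes at most $8/l^2$ and $2/l^2$ to the two sums in (4.3). Theorem 4.4 then gives runs with the non-KKT cluster point $\bar x(3)$. $\square$

## 5 An example with quadratic data

For the geometric schedules of [1], no interpolation is needed if $\beta$ is suitably placed in the admissible range $L/2<\beta<L$.

Let $p,\alpha\in(0,1)$ and $\epsilon_0>0$. Choose $\rho\in(0,1/8]$ with $(1-4\rho)^2\ge\alpha^{1-p}$, and put

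$$\theta=\rho/8,\qquad\lambda=\frac{32(2\epsilon_0)^{1-p}}{p\theta}.$$

Choose $R\ge2$ so that $\lambda(R-1)^{p-2}(1+2\epsilon_0/\theta)\le\theta/2$. Use the constraints (4.1) with $\gamma=1$ and no block $\xi'$, so that $n=7$. Let

$$\begin{aligned}f_0(x)={}&\theta(v_1+v_2-3t)+\tfrac12\big(\|u\|^2+t^2+\|v\|^2\big)+\tfrac{1+\rho}2\|s\|^2-(1-2\rho)s_1s_2\\&-\lambda pR^{p-1}(t+v_1+v_2+s_1+s_2).\end{aligned}$$

The Hessian has eigenvalues $3\rho$, $1$ and $2-\rho$. Thus $f_0$ is strongly convex, $L=2-\rho$, and $\beta=1$ exceeds $L/2$, as required in [1, Section 4].

**Theorem 5.1.** *For this problem, let $\beta=1$ and take any schedule with $\epsilon_k\le\epsilon_0\alpha^k$. From a nonempty open set of feasible starting points, Algorithm 1 converges R-linearly to $\bar x=(0,0,R,R,R,R,R)$, which is not a KKT point. If $p>1/2$, then $F$ has a negative one-sided derivative along a feasible arc from $\bar x$.*

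*Proof.* Lemma 4.2 applies to $\bar x$, so only convergence needs proof. With $i,j$ as in Section 4.4, put $a_k=s_j^k$. We show that the following conditions on $x^k\in\Gamma$ pass from $k$ to $k+1$:

$$\tfrac\theta2(1-4\rho)^k\le a_k\le\theta(1-\rho)^k,\qquad u_i^k\le\epsilon_k,\qquad s_i^k\le\tfrac\rho2a_k,\qquad|t^k|,v_1^k,v_2^k\le a_k. \tag{5.1}$$

For $k=0$, both (5.1) and (4.1) hold strictly when $s_j=3\theta/4$, $t=-\theta/2$, $u_1=u_2=\epsilon_0/2$, and $s_i,v_1,v_2$ are small and positive. This gives the open set.

Assume (5.1). The choice of $\rho$ gives

$$\epsilon_k\le2\epsilon_0a_k/\theta,\qquad\epsilon_k^{1-p}\le4\epsilon_0^{1-p}a_k^2/\theta^2 .$$

Write the forward point as $(U,T,V,S)$. Then $U_\iota=-\lambda p(u_\iota^k+\epsilon_k)^{p-1}$. The entries $T$, $V_\iota$ and $S_\iota$ equal

$$3\theta,\qquad-\theta,\qquad(1-2\rho)s_{3-\iota}^k-\rho s_\iota^k,$$

respectively, up to errors of the form $\lambda p\,[R^{p-1}-(R+r+\epsilon_k)^{p-1}]$ with $|r|\le a_k$. By the choice of $R$, each error is at most $\theta a_k/2$ in absolute value. Hence

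$$|T-3\theta|\le\tfrac\theta2,\qquad|V_\iota+\theta|\le\tfrac\theta2,\qquad S_j<0,\qquad(1-3\rho)a_k\le S_i\le(1-\rho)a_k.$$

For $\mu\in[2\theta,4\theta]$, let $s(\mu)=S_i/(1+2\mu)$, and let $v(\mu)>0$ be the unique solution of

$$v+2v(v^2-U_i)=\mu+V_i.$$

Since $2\mu\le\rho$, we have $(1-4\rho)a_k\le s(\mu)\le(1-\rho)a_k$. Moreover,

$$v(\mu)\le\frac{2\theta}{|U_i|}\le\frac{2\theta(2\epsilon_k)^{1-p}}{\lambda p}\le\frac{a_k^2}4\le s(\mu)^2.$$

Thus $t(\mu):=v(\mu)-s(\mu)^2$ lies in $[-\theta/2,0]$. The continuous map $\mu\mapsto T-t(\mu)$ sends $[2\theta,4\theta]$ into itself, so it has a fixed point $\mu$. For that value, consider the feasible point

$$u_i=v(\mu)^2,\quad v_i=v(\mu),\quad s_i=s(\mu),\quad t=t(\mu),\quad u_j=v_j=s_j=0.$$

It satisfies the optimality conditions for projecting $(U,T,V,S)$ onto $\Gamma$, with these positive multipliers and all others zero:

| Constraint | $v_i^2\le u_i$ | $v_j^2\le u_j$ | $t+s_i^2\le v_i$ | $v_j\ge0$ | $s_j\ge0$ |
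|---|---|---|---|---|---|
| Multiplier | $v(\mu)^2-U_i$ | $-U_j$ | $\mu$ | $-V_j$ | $-S_j$ |

The point is nonnegative in the original variables, so it is $x^{k+1}$. It satisfies (5.1) with $a_{k+1}=s(\mu)$, because $|t(\mu)|$ and $v(\mu)$ are at most $s(\mu)^2\le s(\mu)$. Every entry of $x^{k+1}-\bar x$ is at most $\theta(1-\rho)^{k+1}$ in absolute value. $\square$

The AKKT condition of [1, Definition 3.1] asks for points converging to $\bar x$, with nonnegative multipliers for the constraints active at $\bar x$, such that the KKT residual tends to zero in the coordinates $\bar{\mathcal N}$.

**Corollary 5.2.** *For every $p\in(1/2,1)$, the point $\bar x$ of Theorem 5.1 satisfies AKKT and the normal-cone form of ECCP, but is not a KKT point.*

*Proof.* AKKT follows from (3.1) and the representation of normals by active gradients. ECCP follows from Proposition 2.4. $\square$

Consequently, [1, Theorem 3.3(a)] does not hold when ECCP is taken in its normal-cone form. AKKT controls the residual only on the support of $\bar x$, whereas outer semicontinuity would have to be applied with control on the larger supports of the iterates. The convergence conclusion of [1] under (1.1) is unaffected, since that condition keeps the normals in (3.1) bounded along any subsequence converging to $\bar x$.
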